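# On the Number of Changes of the Predicted Optimal Partition in Second Order Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terlaky and Wang gave a test that predicts the optimal partition of a second order cone optimization (SOCO) problem from an interior solution. Under strict complementarity, the prediction is correct near the end of the central path. We ask how often it can change along the path. For a primal-dual strictly feasible problem with $k$ cones of dimensions $n_1\ge\dots\ge n_k$, we prove that there are at most $8k\prod_{i\ge2}2n_i$ changes. For every fixed $k$, the order $n_2\cdots n_k$ is attained for all dimensions. If $n_1>n_2+\dots+n_k$ and $n_k\ge3$, then $\prod_{i\ge2}(2n_i-4)$ changes can occur. Using $O(k)$ additional cones of dimension at most three, we also construct problems whose changes persist throughout a prescribed wide neighborhood of the central path, and match the upper bound within a factor $2^{O(k)}$.

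**Key words:** Second Order Cone Optimization; Optimal Partition; Central Path; Total Curvature

**MSC:** 90C25, 90C51

## 1. Introduction

Interior point methods for linear optimization (LO) use indicators, such as the comparison of a variable with its dual slack, to predict which variables vanish at optimality [9]. For SOCO, the object to be predicted is the optimal partition $\mathcal B,\mathcal N,\mathcal R,\mathcal T$ of Bonnans and Ramírez [5]. Terlaky and Wang [17] showed that it can be recovered from the central path, and such identification underlies the quadratic convergence results in [12]. When $\mathcal T=\emptyset$, the test in [17] only compares the smaller eigenvalue of each block with the first coordinate of the complementary block. It is correct once the barrier parameter $\mu$ is below a threshold given by two condition numbers.

These condition numbers are not known in advance, so one sees only a succession of predictions. *How many times can the prediction change?* The dimensions of the cones appear neither in the threshold of [17] nor in the $O(\sqrt k\log(1/\varepsilon))$ iteration bound of path-following methods [14]. One might therefore expect an answer that depends only on the number $k$ of cones.

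We show that this expectation fails for every $k\ge2$. For strictly feasible problems with dimensions $n_1\ge\dots\ge n_k$, the worst case is
$$n_2n_3\cdots n_k,$$
up to a factor that depends only on $k$. Thus the dimensions multiply, and the largest one drops out. When $n_1>n_2+\dots+n_k$, our upper and lower bounds for the changes of a single block differ by a factor that tends to $8$ as $n_k\to\infty$ with $k$ fixed. The same product bounds the total curvature of the primal central path.

We have not found this question in the literature. The transition points studied in [13] concern changes of the true partition when the objective varies. The closest work is on the geometry of the central path. For LO, its degree and curvature were bounded in [6, 7], and paths with many turns were constructed in [2, 8]. For semidefinite optimization, exponential degree bounds are given in [4]. The algebraic degree of an optimal solution of SOCO is studied in [16]. That degree counts complex solutions and gives no lower bound on the oscillation of the real path.

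Our upper bounds use the multihomogeneous Bézout theorem and integral geometry, as [6] does for LO. They also use the fact, familiar from [10], that a few quadratic constraints lead to a linear system with a few multipliers as parameters. The main work lies in the lower bounds, where each new cone multiplies the number of oscillations by a factor proportional to its dimension. The construction in Section 4 takes from [2] the idea of composing piecewise linear maps on a logarithmic scale. The comparison of central points with maxima over level sets is as in [2, 3].

Section 2 defines the test and collects the tools. Section 3 proves the upper and lower bounds on the central path. Section 4 treats approximate centers, and Section 5 discusses what remains open.

*Notation:* The norm is Euclidean, and ";" stacks vectors in a column. For a block $x\in R^d$, put
$$\lambda_\pm(x)=x_1\pm\|x_{2:d}\|,\qquad \det x=\lambda_+(x)\lambda_-(x),\qquad Jx=(x_1;-x_{2:d}).$$
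For scalars $u,v$ and a vector $w$, put $[u,v,w]=(\frac{u+v}2;\frac{u-v}2;w)$. This vector has determinant $uv-\|w\|^2$. It lies in the second order cone if and only if $u,v\ge0$ and $uv\ge\|w\|^2$.

## 2. Preliminaries

Let $\mathcal K$ be the product of the cones $\{x^i\in R^{n_i}\mid\lambda_-(x^i)\ge0\}$, $i=1,\dots,k$, where $n_1\ge\dots\ge n_k\ge1$. Let $n=\sum_i n_i$ and $A\in R^{m\times n}$. We consider the pair
$$\min\{c^Tx\mid Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty\mid A^Ty+s=c,\ s\in\mathcal K\}.\tag{2.1}$$
Every problem in this paper satisfies the following two assumptions.

**Assumption 1.** The rows of $A$ are linearly independent.

**Assumption 2.** The set $\mathcal F^0$ of feasible $z=(x,y,s)$ with $x,s\in\operatorname{int}\mathcal K$ is nonempty.

The central path $z(\mu)$, $\mu>0$, is then well defined and analytic [1, 17]. Its primal part minimizes $c^Tx-\frac\mu2\sum_i\log\det x^i$ over the strictly feasible points, and
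$$s^i(\mu)=\rho_iJx^i(\mu),\qquad \rho_i=\frac{\mu}{\det x^i(\mu)}.\tag{2.2}$$
In particular, $x^i(\mu)^Ts^i(\mu)=\mu$. The barrier has a positive definite Hessian. By the implicit function theorem, $z(\mu)$ therefore depends continuously on the data for each fixed $\mu$.

An index $i$ belongs to $\mathcal B$ if $x^i$ is interior in some optimal solution, and to $\mathcal N$ if the same holds for $s^i$. It belongs to $\mathcal R$ if both blocks are nonzero in some optimal solution. The remaining indices form $\mathcal T$.

For $z\in\mathcal F^0$, the *predicted partition* consists of
$$\mathcal B(z)=\{i\mid\lambda_-(x^i)>s^i_1\},\qquad \mathcal N(z)=\{i\mid\lambda_-(s^i)>x^i_1\},\tag{2.3}$$
and the set $\mathcal R(z)$ of all other indices.

**Theorem 2.1** ([17, Section 3]). *If $\mathcal T=\emptyset$, then the predicted partition at $z(\mu)$ equals $(\mathcal B,\mathcal N,\mathcal R)$ for all sufficiently small $\mu$.*

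We call $\mu>0$ a *switch of block $i$* if the predicted class of $i$ along the central path is not constant in any neighborhood of $\mu$. A *switch* is a switch of some block. Let $W(n_1,\dots,n_k)$ be the supremum of the number of switches over all problems with these dimensions, and put
$$\Pi=\prod_{i=2}^k2n_i .$$

We use the multihomogeneous Bézout theorem in the following form.

**Theorem 2.2** ([15]). *Consider a square polynomial system whose variables form groups of sizes $\nu_1,\dots,\nu_g$. Suppose that equation $j$ has degree at most $D_{jl}$ in group $l$. Then the number of isolated complex solutions is at most the coefficient of $\prod_l\zeta_l^{\nu_l}$ in $\prod_j\sum_lD_{jl}\zeta_l$.*

In our examples, $x$ is an injective affine function of auxiliary variables that range over an affine space. Such a problem can be written as (2.1) with Assumption 1. Assumption 2 holds if the problem is strictly feasible and has bounded level sets. Indeed, if the dual had no interior solution, separation would give a nonzero $d\in\mathcal K\cap\ker A$ with $c^Td\le0$.

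The next lemma is a standard genericity fact. It lets us place all our lower bounds in the setting of Theorem 2.1.

**Lemma 2.3.** *There are arbitrarily small perturbations of $(b,c)$ that preserve Assumption 2 and give $\mathcal T=\emptyset$.*

*Proof.* By Assumption 1, Assumption 2 is an open condition on $(b,c)$. Suppose that $i\in\mathcal T$. Take an optimal solution and put $v=x-s$. One of $x^i,s^i$ is zero and the other is not interior, so $\det v^i=0$. If $P$ is the projection onto $\mathcal K$, then $x=P(v)$ and $s=P(-v)$. Hence $(b,c)$ lies in the image of a null set under the Lipschitz map
$$(v,y)\mapsto(AP(v),\,A^Ty+P(-v))$$
from $R^{n+m}$ to $R^{m+n}$. This image is a null set. $\square$

## 3. The number of switches on the central path

We first lift the central path to an algebraic curve whose equations do not contain $\rho_1$ as a separate multiplier. Put
$$t=1/\rho_1,\qquad \tilde y=ty,\qquad r_i=\rho_i/\rho_1,$$
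and use $\tilde s$ as an abbreviation for $tc-A^T\tilde y$. By (2.2), the lifted path satisfies
$$\begin{aligned}
Ax&=b,\\
\tilde s^i&=r_iJx^i,&&i=1,\dots,k,\\
(x^i)^T\tilde s^i&=(x^1)^T\tilde s^1,&&i=2,\dots,k,
\end{aligned}\tag{3.1}$$
where $r_1=1$. These are $n+m+k-1$ equations in the $n+m+k$ unknowns $\xi=(x,\tilde y,t)$ and $r_2,\dots,r_k$.

**Lemma 3.1.** *The Jacobian of (3.1) has full row rank on the lifted path. Let $F$ be a polynomial of degree at most $D$ in $\xi$ and at most $D_i$ in $r_i$. Then either $F$ vanishes on the whole lifted path, or it has at most*
$$\Big(D+\sum_{i=2}^k\frac{D_i}{n_i}\Big)\Pi$$
*zeros there.*

*Proof.* Since $t>0$, we may use $(x,y,\rho)$ as local coordinates. With $s=c-A^Ty$, the system says that $Ax=b$, that $s^i=\rho_iJx^i$, and that the products $(x^i)^Ts^i$ have a common value $\mu$.

Consider a vector in the kernel of the Jacobian for which also $d\mu=0$. Then $d(\rho_i\det x^i)=0$ for every $i$. Hence $ds^i=-\mu H_i\,dx^i$, where $H_i\succ0$ is the Hessian of $-\frac12\log\det x^i$. Since $dx^Tds=0$, we get $dx=0$. It follows that $ds=0$, $dy=0$ and $d\rho=0$.

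Thus the Jacobian has full row rank. Moreover, near each point of the lifted path, the complex solutions form a smooth curve with local coordinate $\mu$. If $F$ does not vanish on the whole path, then by analyticity each of its zeros on the path is an isolated complex solution of (3.1) together with $F=0$.

Apply Theorem 2.2 with the groups $\xi,r_2,\dots,r_k$. The number of such solutions is at most the coefficient of $\zeta^{n+m+1}\zeta_2\cdots\zeta_k$ in
$$\zeta^{m+n_1}\,(2\zeta)^{k-1}\Big(D\zeta+\sum_{i=2}^kD_i\zeta_i\Big)\prod_{i=2}^k(\zeta+\zeta_i)^{n_i}.$$
This coefficient is the stated number. $\square$

**Theorem 3.2.** *Each block has at most $8\Pi$ switches. Consequently, $W(n_1,\dots,n_k)\le8k\Pi$.*

*Proof.* Membership of $i$ in $\mathcal B(z(\mu))$ can change only at a zero of the continuous function $f=\lambda_-(x^i)-s^i_1$. The polynomial
$$F=(tx^i_1-\tilde s^i_1)^2-t^2\|x^i_{2:n_i}\|^2$$
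has degree at most $4$ in $\xi$ and does not involve $r_2,\dots,r_k$. On the path it equals $t^2f\,(f+2\|x^i_{2:n_i}\|)$. If it vanishes identically, then $f$ is never positive, and membership never changes. Otherwise $f$ has at most $4\Pi$ zeros by Lemma 3.1.

For membership in $\mathcal N(z(\mu))$, apply the same argument to $(\tilde s^i_1-tx^i_1)^2-\|\tilde s^i_{2:n_i}\|^2$. $\square$

We now construct problems with many switches. Fix $k\ge2$ and positive integers $d_2,\dots,d_k$. The variables are $\omega,u_2,\dots,u_k\in R$ and $w^i\in R^{d_i}$ for $i=2,\dots,k$. Put $u_1=1$. Let $\kappa_i=2$ for $i<k$, and let $\kappa_k=1$. For parameters $\varepsilon_i,\beta_i\in R$ and $a^i,g^i\in R^{d_i}$, define
$$v_i=u_i-\frac{\varepsilon_i}{\kappa_i}\big(2(g^i)^Tw^i+\varepsilon_i\beta_iu_{i-1}\big),$$
$$Q(u,w)=\sum_{i=2}^k\Big(\frac{\kappa_i}2v_i^2+\sum_{j=1}^{d_i}j\,(w^i_j-\varepsilon_ia^i_ju_{i-1})^2\Big).$$
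Thus $Q=\|L(u,w)\|^2$ for an affine map $L$ with $\sum_i(d_i+1)$ components. The problem is
$$\min\ \frac\omega2\quad\text{subject to}\quad x\in\mathcal K,\quad x^1=[1,\omega,L(u,w)],\quad x^i=[u_i,u_{i-1},w^i]\ \ (i\ge2).\tag{3.2}$$
Its block dimensions are
$$2+\sum_{i=2}^k(d_i+1),\quad d_2+2,\quad\dots,\quad d_k+2.\tag{3.3}$$

Taking $u_i=1$, $w^i=0$ and $\omega$ large gives a strictly feasible point. A bound on $Q$ bounds $w^2,u_2,w^3,u_3,\dots$ in turn. Hence Assumption 2 holds for all values of the parameters. On the central path $\omega=Q+\mu$, and $(u,w)$ minimizes
$$\Phi=Q(u,w)-\mu\sum_{i=2}^k\log\big(u_{i-1}u_i-\|w^i\|^2\big).\tag{3.4}$$

We say that a function of $\mu$ *alternates $N$ times* if it takes nonzero values of alternating signs at $N+1$ increasing arguments.

**Lemma 3.3.** *The parameters in (3.2) can be chosen so that $u_k(\mu)^2-\mu$ alternates $\prod_{i=2}^k2d_i$ times.*

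*Proof.* Put $N_i=\prod_{j=2}^i2d_j$. We choose the parameters with index $i$ inductively, so that $u_i(\mu)^2-\mu$ alternates $N_i$ times when $\varepsilon_{i+1}=\dots=\varepsilon_k=0$. For $i=1$, the function is $1-\mu$ and $N_1=1$.

Let $i\ge2$, and keep $\varepsilon_j=0$ for $j>i$. We drop the index $i$ from $d,\kappa,\varepsilon,\beta,a,g,v,w$ and $\rho$.

*Step 1: the path for $\varepsilon=0$.* In this case $a,g,\beta$ do not occur in $\Phi$, and $w^j=0$ for all $j\ge i$. For these $j$, the terms containing $u_j$ are $\kappa_j(u_j^2/2-\mu\log u_j)$, so $u_j=\sqrt\mu$. Denote the values of $u_{i-1}$ and $\rho$ on this path by $\bar u(\mu)$ and $\bar\rho(\mu)$. Then
$$\bar\rho=\sqrt\mu/\bar u.$$

By the induction hypothesis, $\bar\rho-1$ alternates $N_{i-1}$ times. Hence $\bar\rho$ passes $N_{i-1}$ times, back and forth, through some interval $I\subset(0,\infty)$ around $1$. Choose $\gamma_0<\dots<\gamma_{2d}$ in $I$. By the intermediate value theorem, there are $\mu_0<\dots<\mu_{N_i}$ at which $\bar\rho$ takes the successive values
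$$\gamma_0,\gamma_1,\dots,\gamma_{2d},\gamma_{2d-1},\dots,\gamma_0,\gamma_1,\dots,\tag{3.5}$$
or the corresponding sequence starting at $\gamma_{2d}$. Let $P$ be a monic polynomial of degree $2d$ with one root in each interval $(\gamma_{j-1},\gamma_j)$. Then $P(\bar\rho(\mu))$ alternates at $\mu_0,\dots,\mu_{N_i}$.

*Step 2: the effect of a small $\varepsilon$.* The equations $\partial\Phi/\partial w_j=0$ and $\partial\Phi/\partial u_i=0$ read
$$w_j=\varepsilon\,\frac{g_jv+ja_ju_{i-1}}{\rho+j},\qquad \kappa v=\rho u_{i-1}+(\kappa-1)\frac\mu{u_i}.$$
Multiply the second equation by $u_i$ and use $\rho u_{i-1}u_i=\mu+\rho\|w\|^2$. This gives
$$\kappa(u_i^2-\mu)=\varepsilon u_i\big(2g^Tw+\varepsilon\beta u_{i-1}\big)+\rho\|w\|^2.\tag{3.6}$$

Fix $\mu$ and let $\varepsilon\to0$. Then $u_{i-1}\to\bar u$ and $\rho\to\bar\rho$, while both $u_i$ and $v$ tend to $\sqrt\mu=\bar\rho\bar u$. With $\alpha_j=j(a_j-g_j)$, we obtain
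$$\frac{w_j}\varepsilon\to\bar u\Big(g_j+\frac{\alpha_j}{\bar\rho+j}\Big).\tag{3.7}$$
Substitution in (3.6) yields
$$\frac{\kappa(u_i^2-\mu)}{\varepsilon^2}\to\bar\rho\,\bar u^2\bigg(\beta+3\|g\|^2+\sum_{j=1}^d\Big(\frac{4g_j\alpha_j}{\bar\rho+j}+\frac{\alpha_j^2}{(\bar\rho+j)^2}\Big)\bigg).\tag{3.8}$$

*Step 3: the choice of parameters.* Consider the partial fraction expansion
$$\frac{P(r)}{\prod_{j=1}^d(r+j)^2}=1+\sum_{j=1}^d\Big(\frac{B_j}{r+j}+\frac{C_j}{(r+j)^2}\Big).$$
Since $P$ is monic of even degree and all its roots are positive,
$$C_j=\frac{P(-j)}{\prod_{l\ne j}(l-j)^2}>0.$$
We may therefore take
$$\alpha_j=\sqrt{C_j},\qquad g_j=\frac{B_j}{4\alpha_j},\qquad a_j=g_j+\frac{\alpha_j}j,\qquad\beta=1-3\|g\|^2.$$
The limit in (3.8) now has the sign of $P(\bar\rho(\mu))$. For sufficiently small $\varepsilon>0$, the function $u_i^2-\mu$ has this sign at each of $\mu_0,\dots,\mu_{N_i}$. This completes the induction. $\square$

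**Theorem 3.4.** *For $k\ge2$ and all positive integers $d_2,\dots,d_k$, there is a problem with dimensions (3.3) and $\mathcal T=\emptyset$ in which one block has at least $\prod_{i=2}^k2d_i$ switches.*

*Proof.* Take the problem of Lemma 3.3. For $\eta>0$, replace its last block by
$$x^k=\big[\sqrt2\,u_k,\ \eta^2u_{k-1}/\sqrt2,\ \eta w^k\big].$$
This block describes the same constraint, and its determinant is multiplied by $\eta^2$. Hence $u(\mu)$ and $w(\mu)$ are unchanged.

By (2.2), $\lambda_-(s^k)=\mu/\lambda_+(x^k)$ on the central path. Thus $k\in\mathcal N(z(\mu))$ if and only if
$$x^k_1\lambda_+(x^k)-\mu<0.$$
As $\eta\to0$, the left side tends to $u_k(\mu)^2-\mu$. For small $\eta$ it therefore alternates $\prod_i2d_i$ times, and block $k$ has a switch between any two consecutive sample points. These finitely many strict inequalities survive a sufficiently small perturbation as in Lemma 2.3. $\square$

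**Corollary 3.5.** *The following bounds hold, and the lower bounds are attained by problems with $\mathcal T=\emptyset$.*

1. *For all $n_1\ge\dots\ge n_k\ge1$,*
$$(3k)^{1-k}\,n_2\cdots n_k\le W(n_1,\dots,n_k)\le k\,2^{k+2}\,n_2\cdots n_k.$$
2. *If $k\ge2$, $n_k\ge3$ and $n_1>n_2+\dots+n_k$, then one block can have at least $\prod_{i\ge2}(2n_i-4)$ switches.*
3. *If $k\ge2$ and $n\ge6k$, then the largest number of switches with $k$ cones of total dimension $n$ lies between $(n/k-5)^{k-1}$ and $8k(2n/k)^{k-1}$.*

*Proof.* The upper bounds follow from Theorem 3.2 and, in item 3, from $n_2\cdots n_k\le(n/k)^{k-1}$.

For the lower bounds, we may enlarge a block by coordinates fixed at zero, or add a block fixed at $(1;0;\dots;0)$. By (2.2), neither operation destroys a switch.

1. Apply Theorem 3.4 to block 1 and the blocks $i\ge2$ with $n_i\ge3k$, taking $d_i=\lfloor n_i/k\rfloor-2\ge n_i/(4k)$. The first dimension in (3.3) is at most $2+(k-1)n_1/k\le n_1$. Each selected block contributes the factor $2d_i\ge n_i/(3k)$, and each other block has $n_i/(3k)<1$. If no block is selected, fix every block at $(1;0;\dots;0)$. Then $\mathcal T=\emptyset$ and $\mu=1$ is a switch.
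2. Take $d_i=n_i-2$.
3. Take all $d_i$ equal to the largest integer $d$ with $2+(k-1)(2d+3)\le n$. Then $d\ge1$ and $2d\ge(n-2)/(k-1)-5\ge n/k-5$. $\square$

Table 3.1 collects these bounds.

**Table 3.1.** Worst-case numbers of switches on the central path ($k\ge2$).

| Dimensions | Switches counted | Lower bound | Upper bound |
|---|---|---|---|
| arbitrary | all blocks | $(3k)^{1-k}\prod_{i\ge2}n_i$ | $8k\prod_{i\ge2}2n_i$ |
| $n_1>\sum_{i\ge2}n_i$, $n_k\ge3$ | the block with the most | $\prod_{i\ge2}(2n_i-4)$ | $8\prod_{i\ge2}2n_i$ |
| only the total $n\ge6k$ is fixed | all blocks | $(n/k-5)^{k-1}$ | $8k(2n/k)^{k-1}$ |

The two lemmas also give bounds on total curvature. Following Milnor [11], the total curvature of an arc is the supremum, over inscribed polygons, of the sum of their exterior angles.

**Corollary 3.6.** *The primal central path has total curvature at most $3\pi(k-1)\Pi$. Over problems with the blocks (3.3) and one more block of dimension one, the supremum of this curvature is at least $\pi\big(\frac12\prod_{i=2}^k2d_i-1\big)$.*

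*Proof.* For $a\in R^n$, append the gradient of $a^Tx$ to the Jacobian of (3.1), and let $F$ be the determinant of the resulting square matrix. By the rank statement in Lemma 3.1, $F$ vanishes on the path exactly where $a^Tx'(\mu)=0$.

The variables $\xi$ occur, linearly, only in the $k-1$ rows from the last line of (3.1) and in the $k-1$ columns for $r_2,\dots,r_k$. Each $r_i$ occurs, linearly, in only $n_i$ rows. Lemma 3.1 thus applies with $D=2(k-1)$ and $D_i=n_i$. So $a^Tx(\mu)$ is constant or has at most $3(k-1)\Pi$ critical points.

An exterior angle of a polygon equals $\pi$ times the probability that a uniformly random unit vector $a$ has inner products of opposite signs with the two adjacent edges. For every $a$, the mean value theorem shows that an inscribed polygon has at most $3(k-1)\Pi$ such vertices. Averaging over $a$ proves the upper bound.

For the lower bound, consider the last induction step in Lemma 3.3. All $\alpha_j$ are nonzero. By (3.7) and partial fractions, some linear combination $f$ of $u_{k-1}$ and the $w_j/\varepsilon$ tends to
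$$\bar u\prod_{j=1}^{d}\frac{\bar\rho-\gamma_{2j-1}}{\bar\rho+j}.$$
For small $\varepsilon$, it alternates at $\mu_0,\mu_2,\dots,\mu_{N_k}$ by (3.5).

Add the scalar block $M(1+\eta f)\ge0$, where $M>0$. For small $\eta>0$, Assumption 2 and this alternation persist. The central values of $(\omega,u,w)$ do not depend on $M$. As $M\to\infty$, each of the $N_k/2-1$ exterior angles of the polygon with vertices $x(\mu_0),x(\mu_2),\dots,x(\mu_{N_k})$ tends to $\pi$. $\square$

## 4. Switches for approximate centers

In Theorem 3.4 the test changes by small margins, so an approximate center need not show these switches. In this section we obtain arbitrarily large margins by adding cones of dimension at most three.

For $z\in\mathcal F^0$, we use the quantities
$$\mu(z)=\frac{x^Ts}k,\qquad\delta_c(z)=\frac{\max_i(x^i)^Ts^i}{\min_i(x^i)^Ts^i}$$
from [17]. The neighborhoods in [17] bound $\delta_c$ and a second centrality measure. We need only the bound on $\delta_c$.

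**Lemma 4.1.** *Let $n_k=1$ and $M>1$. Suppose that $z\in\mathcal F^0$ satisfies $\delta_c(z)\le M$ and $\mu/M\le\mu(z)\le M\mu$. Then $x^k/s^k$ is within a factor $4k^2M^2$ of $x^k(\mu)/s^k(\mu)$.*

*Proof.* Since $x-x(\mu)$ is orthogonal to $s-s(\mu)$,
$$x^Ts(\mu)+x(\mu)^Ts=k(\mu+\mu(z)).$$
All blockwise terms on the left are nonnegative, so $s^k\le k(\mu+\mu(z))/x^k(\mu)$. Also $x^ks^k\ge\mu(z)/M$. Therefore
$$\frac{x^k}{s^k}=\frac{x^ks^k}{(s^k)^2}\ge\frac{\mu\,\mu(z)}{k^2M(\mu+\mu(z))^2}\cdot\frac{x^k(\mu)}{s^k(\mu)}\ge\frac1{4k^2M^2}\cdot\frac{x^k(\mu)}{s^k(\mu)}.$$
Exchanging $x$ and $s$ gives the other inequality. $\square$

**Theorem 4.2.** *Let $d_1,\dots,d_\ell$ be positive integers, let $N=d_1\cdots d_\ell$, and let $M>1$. There is a problem with $\mathcal T=\emptyset$ and $k=4\ell+2$ blocks that has the following properties.*

1. *One block has dimension $\nu=3+\sum_i(d_i+1)$, and $\ell$ blocks have dimensions $d_1+2,\dots,d_\ell+2$. Another $3\ell$ blocks have dimension three, and block $k$ has dimension one.*
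2. *There are positive numbers $\mu_0,\dots,\mu_N$ with $\mu_{j+1}<\mu_j/M^2$ such that every $z\in\mathcal F^0$ with $\delta_c(z)\le M$ and $\mu_j/M\le\mu(z)\le M\mu_j$ satisfies*
$$s^k>Mx^k\quad\text{if $j$ is even},\qquad x^k>Ms^k\quad\text{if $j$ is odd}.$$

*In particular, these points place $k$ in $\mathcal N(z)$ for even $j$ and in $\mathcal B(z)$ for odd $j$.*

*Proof. Step 1: the problem.* Put $L_{\ell+1}=1$ and $L_i=4d_iL_{i+1}$. Divide $[-L_i,L_i]$ by the points
$$\gamma_{ij}=-L_i+8jL_{i+1},\qquad j=0,\dots,d_i.$$
Let $Z_i$ be the function that is affine between consecutive points and satisfies $Z_i(\gamma_{ij})=(-1)^{j+1}L_{i+1}$. For $|\varphi|\le L_i$, we have
$$\min_{j\text{ even}}|\varphi-\gamma_{ij}|=4\big(L_{i+1}+Z_i(\varphi)\big),\qquad\min_{j\text{ odd}}|\varphi-\gamma_{ij}|=4\big(L_{i+1}-Z_i(\varphi)\big).\tag{4.1}$$
For a parameter $\Lambda>1$, define the linear forms
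$$E_{ij}(p,q)=\Lambda^{-2L_{i+1}}\big(\Lambda^{\gamma_{ij}/2}p+\Lambda^{-\gamma_{ij}/2}q\big).$$

The variables are $\omega$, $v$ and, for $i=1,\dots,\ell$, the scalars $g_i,f_i^0,f_i^1,t_{i+1},h_{i+1}$ and the vectors $p^i,q^i$ indexed by $0,\dots,d_i$. Put $t_1=1$ and $h_1=\omega$. We minimize $\omega$ subject to
$$f_i^{\,j\bmod2}=E_{ij}(p^i_j,q^i_j)\qquad\text{for all }i,j,\tag{4.2}$$
and to the condition that each of the following blocks lies in its cone:
$$\begin{gathered}
x^1=[1,\omega,(v;p^1;\dots;p^\ell)],\qquad x^k=t_{\ell+1},\\
(\nu t_i;q^i),\quad[v,h_i,g_i],\quad[f_i^0,g_i,t_{i+1}],\quad[f_i^1,g_i,h_{i+1}]\qquad(i=1,\dots,\ell).
\end{gathered}\tag{4.3}$$

For a strictly feasible point, take $\omega=1$, $v=1/2$ and $q^i=0$. For $i=1,\dots,\ell$ in turn, choose small positive $f_i^0,f_i^1,g_i$, determine $p^i$ from (4.2), and choose small positive $t_{i+1},h_{i+1}$. A bound on $\omega$ bounds all other variables successively, so Assumption 2 holds. Setting all variables to zero gives an optimal solution $x^*$ of value zero.

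*Step 2: nominal values.* Let $\mu=\Lambda^{-2\varphi_1}$ with $|\varphi_1|\le L_1$, and put $\varphi_{i+1}=Z_i(\varphi_i)$. Define
$$\hat v=\sqrt\mu,\qquad\hat t_i=\sqrt\mu\,\Lambda^{\varphi_i},\qquad\hat h_i=\sqrt\mu\,\Lambda^{-\varphi_i},\qquad\hat g_i=\sqrt\mu\,\Lambda^{-\varphi_i/2},$$
$$\hat f_i^0=\sqrt\mu\,\Lambda^{\varphi_i/2+2\varphi_{i+1}},\qquad\hat f_i^1=\sqrt\mu\,\Lambda^{\varphi_i/2-2\varphi_{i+1}}.$$
Then $\hat t_1=1$, $\hat h_1=\mu$, and
$$\hat g_i^2=\hat v\hat h_i,\qquad\hat t_{i+1}^2=\hat f_i^0\hat g_i,\qquad\hat h_{i+1}^2=\hat f_i^1\hat g_i.\tag{4.4}$$
The number $E_{ij}(\hat v,\hat t_i)$ lies between one and two times $\sqrt\mu\,\Lambda^{\varphi_i/2-2L_{i+1}+|\varphi_i-\gamma_{ij}|/2}$. By (4.1),
$$\hat f_i^e\le\min_{j\equiv e\ (\mathrm{mod}\ 2)}E_{ij}(\hat v,\hat t_i)\le2\hat f_i^e,\qquad e=0,1.\tag{4.5}$$

*Step 3: the largest value of $x^k$ on a level set.* Put $C=4\nu^2$. We claim that every feasible point with $\omega\le\mu$ satisfies
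$$t_i\le C\hat t_i,\qquad h_i\le C\hat h_i,\qquad i=1,\dots,\ell+1.\tag{4.6}$$
This holds for $i=1$. Suppose that it holds for $i$. We have $v\le\hat v$, $p^i_j\le\hat v$ and $q^i_j\le\nu C\hat t_i$. Hence $f_i^e\le2\nu C\hat f_i^e$ by (4.2) and (4.5), and $g_i\le\sqrt C\,\hat g_i$ by (4.4). Since $2\nu C^{3/2}=C^2$, the last two blocks in (4.3) give (4.6) for $i+1$.

Conversely, there is a feasible point $\bar x$ with $\omega=\mu$ and $\bar x^k=\hat t_{\ell+1}/\nu$. To obtain it, give $v,g_i,f_i^e,t_{i+1},h_{i+1}$ their nominal values divided by $\nu$. By (4.5), we can satisfy (4.2) with
$$(p^i_j,q^i_j)=\frac{\theta_{ij}}{\nu}(\hat v,\hat t_i),\qquad 0<\theta_{ij}\le1.$$
Then $v^2+\sum_i\|p^i\|^2\le\mu$ and $\|q^i\|\le\hat t_i\le\nu t_i$. The remaining cone constraints follow from (4.4).

*Step 4: the central path.* The duality gap at $z(\mu)$ is $k\mu$. Hence $x^*+(x(\mu)-x^*)/k$ is feasible with objective value at most $\mu$, and (4.6) gives $x^k(\mu)\le kC\hat t_{\ell+1}$. On the other hand,
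$$\bar x^k\frac\mu{x^k(\mu)}\le\bar x^Ts(\mu)=\mu-b^Ty(\mu)\le(k+1)\mu.$$
Since $x^k(\mu)/s^k(\mu)=x^k(\mu)^2/\mu$, these inequalities yield
$$\frac{\Lambda^{2\varphi_{\ell+1}}}{\nu^2(k+1)^2}\le\frac{x^k(\mu)}{s^k(\mu)}\le k^2C^2\Lambda^{2\varphi_{\ell+1}}.\tag{4.7}$$

Each $Z_i$ has slopes $\pm1/4$ and traverses its range $d_i$ times. Consequently $\varphi_{\ell+1}=(-1)^{j+1}$ at the points
$$\varphi_1=-L_1+2\cdot4^\ell j,\qquad j=0,\dots,N.$$
Let $\mu_j$ be the corresponding values of $\mu$. The constants in (4.7) do not depend on $\Lambda$. For large $\Lambda$, we therefore have $\mu_{j+1}<\mu_j/M^2$ and
$$\frac{s^k(\mu_j)}{x^k(\mu_j)}>4k^2M^3\quad(j\text{ even}),\qquad\frac{x^k(\mu_j)}{s^k(\mu_j)}>4k^2M^3\quad(j\text{ odd}).$$
By Lemma 2.3, we can perturb $(b,c)$ so that these inequalities still hold and $\mathcal T=\emptyset$. Lemma 4.1, applied to the perturbed problem, gives item 2. $\square$

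For the dimensions in Theorem 4.2, Theorem 3.2 allows at most $2^{O(\ell)}d_1\cdots d_\ell$ switches on the central path itself. The number $N$ is therefore best possible up to a factor $2^{O(\ell)}$. These switches are also seen by sequences of iterates, whatever search directions produce them.

**Corollary 4.3.** *For the problem of Theorem 4.2, consider a sequence in $\mathcal F^0$ with $\delta_c\le M$ that starts with $\mu(z)\ge\mu_0$ and ends with $\mu(z)\le\mu_N$. If no step divides $\mu(z)$ by more than $M^2$, then the predicted partition changes at least $N$ times along the sequence.*

*Proof.* For each $j$, the first iterate with $\mu(z)\le M\mu_j$ also satisfies $\mu(z)\ge\mu_j/M$. The intervals $[\mu_j/M,M\mu_j]$ are disjoint, so these iterates occur in the order $j=0,\dots,N$. They place $k$ alternately in $\mathcal N(z)$ and $\mathcal B(z)$. $\square$

## 5. Conclusions

For strictly feasible SOCO problems with a fixed number of cones, the worst-case number of changes of the predicted partition along the central path has order $n_2\cdots n_k$. It is at most eight for one cone, and linear in the smaller dimension for two cones. The lower bounds hold with $\mathcal T=\emptyset$, where the prediction is eventually correct. With additional small cones, the prediction can be reversed a comparable number of times by margins as large as one prescribes. The coefficients in that construction are very large, so there is no conflict with the polynomial iteration bounds for SOCO.

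Two questions remain open. First, for cones of equal dimension, our bounds leave a gap that depends on $k$. Second, Theorem 4.2 uses three small cones for each large one. We do not know whether $k$ cones of dimension $d$, with no others, can produce order $d^{k-1}$ changes that persist throughout a prescribed wide neighborhood.
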